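\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}

\title{Demand Curvature and Elasticities under Bertrand Pricing:\\
Faster Nonparametric Rates than with Randomized Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

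\begin{document}
\maketitle

\begin{abstract}
In the semi-nonparametric logit model for micro data, consumer choices reveal a composite intercept for each market. The price function is then recovered from an ill-posed instrumental-variables problem. This paper shows that oligopoly pricing can make that step well posed, for any number $J$ of goods. I assume a regular Bertrand--Nash equilibrium with known ownership, and marginal costs that are linear in $J$ continuous cost shifters independent of the shocks. I also assume enough consumers per market, and smoothness, support and tail conditions that normal shocks satisfy. Completeness is not assumed. If the utility of each good depends only on its own price, then elasticities and markups are estimated from $T$ markets at the parametric rate $T^{-1/2}$, uniformly over a compact price range. The price functions and their slopes have confidence bands of that width. With cross-price effects, single-product firms, finitely many consumer types and smoothness $s\ge2+J/2$, curvature is estimated in $L^2$ at the minimax rate $T^{-(s-2)/(2s-4+J)}$. Neither rate is attainable with randomly assigned prices and normal shocks. Without the supply side no polynomial rate is attainable, even with independent instruments.
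\end{abstract}

\section{Introduction}\label{sec:intro}

Micro data divide the estimation of a differentiated-products demand system into two problems of unequal difficulty. Building on the identification theory of \citet{BH24}, \citet{Gri26} makes this division explicit in the model
\[
\E[Q_{it}\mid Z_{it},P_t,h_t]=\sigma\big(g_0(Z_{it})+a_t\big),\qquad a_t=\psi_0(P_t)+h_t .
\]
Here $Q_{it}$ records the choice of consumer $i$ in market $t$, $Z_{it}$ are her covariates, $P_t\in\R^J$ are prices, $h_t\in\R^J$ are demand shocks, and $\sigma$ is the multinomial-logit map. Comparisons among the consumers of a market determine $g_0$ and the composite intercept $a_t$, and a large survey estimates them well. The price function $\psi_0$ must instead be learned from the $T$ markets. With instruments $W_t$, it solves the ill-posed equation $\E[a_t-\psi_0(P_t)\mid W_t]=0$.

\citet{Gri26} proves uniform consistency under completeness, and leaves rates, inference and the curse of dimensionality open. The simulations in that paper show where the difficulty lies. When demand shocks must be recovered from the data, the flexible estimator loses to misspecified parametric estimators for elasticities, pass-through and mergers. All three depend on derivatives of $\psi_0$.

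This paper shows that the derivatives can be estimated unusually well once we use the fact that firms choose the prices. Markups depend on the slope of demand, so pass-through depends on its curvature. Pass-through in turn determines how a distribution of costs is stretched into a distribution of prices. Consider a wiggle in $\psi_0$ of height $\epsilon$ and frequency $k$. If prices are randomized, it changes the density of the data by order $\epsilon$. It changes the instrumental-variables moment by much less. In a Bertrand equilibrium it changes the density by order $\epsilon k^2$.

The estimator rests on a swap. A candidate parameter implies demand and cost shocks for each market. Give that market the cost shifters of another market and compute the prices it would then have. At the truth, actual and swapped prices are exchangeable given the shocks. The estimator makes them as nearly exchangeable as possible. It requires no estimate of the distribution of the shocks or the shifters.

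I assume known Bertrand conduct, a regular equilibrium, and costs that are linear in $J$ shifters independent of the shocks. The shock distribution is unknown, subject to smoothness, support and thin-tail conditions. The within-market step must be accurate to order $T^{-1/2}$. There are two specifications. In the \emph{own-price} specification, $\psi_{0j}$ is an unknown function of $p_j$ and ownership is arbitrary. In the \emph{general} specification, each $\psi_{0j}$ depends on all $J$ prices, own-price effects are dominant, and firms sell one good each. Its rate result also needs finitely many consumer types and $s\ge2+J/2$. For $\psi_0$ of H\"older smoothness $s>2$, the rates on a compact price range are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
& Own-price: slopes, sup norm & General: curvature, $L^2$\\
\midrule
Independent instruments only & no polynomial rate & no polynomial rate\\
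Randomized prices, normal shocks & at best $T^{-(s-1)/(2s+1)}$ & $T^{-(s-2)/(2s+J)}$\\
Bertrand prices & $T^{-1/2}$ & $T^{-(s-2)/(2s-4+J)}$\\
\bottomrule
\end{tabular}
\end{center}

The middle row is from \citet{Sto82}. The other two rows are proved here. The last entry is the rate for estimating a $J$-variate density of smoothness $s-2$, and I show that it cannot be improved. In the own-price case I also construct confidence bands of width $O_p(T^{-1/2})$.

The paper relates to three literatures. First, nonparametric demand is usually estimated by nonparametric instrumental variables \citep{NP03,Com22,Mon26}. The optimal rates for that method are logarithmic in severely ill-posed designs \citep{CC18}. Monotonicity improves them in a shrinking neighborhood of constant functions \citep{CW17}. \citet{FP26} avoids the inverse problem through a control-function restriction on prices and estimates conditional average elasticities at rate $T^{-1/8}$, up to logarithms. \citet{BCHL26} identify price counterfactuals under a relative of completeness. Several of these papers allow more general demand than I do. Their rates do not exploit firms' first-order conditions.

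Second, the change-of-variables formula under independence is the basis of the analysis of simultaneous equations in \citet{Mat08,Mat15} and \citet{BH14,BH18}. The closest work is \citet{Mat15}. She obtains kernel rates with one shifter per equation, and also in a two-equation model with one instrument. Here there are $2J$ equations and $J$ shifters. Moreover, the supply equations contain the derivative of the unknown demand function, which is the source of the faster rates. That a function can be root-$n$ estimable when its derivative appears in a Jacobian is familiar from transformation models \citep{Hor96,CKK15}. Estimation by minimum distance from independence goes back to \citet{Man83} and \citet{BW02}, who treat finite-dimensional parameters.

Third, supply moments have sharpened parametric demand estimates since \citet{BLP95}, and \citet{BIJS22} combine first-order conditions with cost data to dispense with instruments. To my knowledge, it has not been shown before that oligopoly pricing changes the nonparametric rate for elasticities and curvature.

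Section \ref{sec:motivation} illustrates the idea with one good. Section \ref{sec:model} presents the model, and Section \ref{sec:id} gives identification and stability. Section \ref{sec:est} defines the estimators. Section \ref{sec:rates} states the main theorems, Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Motivation}\label{sec:motivation}

Consider a monopolist with one good and share $S(a)=e^a/(1+e^a)$. Marginal cost is $W+v$, where $W$ has a positive density $f_W$ and is independent of $(h,v)$. Put $\kappa=-1/\psi_0'$ and suppose $\kappa'<1$. The price $p$ is optimal when marginal cost equals
\[
c(h,p)=p-\kappa(p)\big(1+e^{h+\psi_0(p)}\big),\qquad\text{and}\qquad
\partial_pc(h,p)=\frac{1-\kappa'(p)}{1-S(h+\psi_0(p))}.
\]
Hold $(h,v)$ fixed and change variables from $W$ to $p$. This gives
\[
\E\left[\frac{1\{x\le P\le y\}\,(1-S(a))}{f_W(W)}\right]=(y-x)-\{\kappa(y)-\kappa(x)\}.
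\]
Increments of the inverse \emph{slope} of the price function are therefore ordinary population means, whatever the joint distribution of $h$ and $v$.

With several firms or heterogeneous consumers, the Jacobian is a determinant that does not factor in this way. The cost coefficients are also unknown, and $f_W$ may vanish outside a small set. The rest of the paper deals with these complications.

\section{Model}\label{sec:model}

\subsection{Demand and Supply}

Observed product characteristics are held fixed. Consumer covariates have the same distribution in every market, and $g_0$ is bounded. Market shares are $S(a_t)$, where
\[
S(a):=\E\,\sigma(g_0(Z)+a),\qquad \Lambda(a):=DS(a),\qquad a_t=\psi_0(P_t)+h_t .
\]
Let $\Omega_{jk}=1$ if goods $j$ and $k$ have the same owner, and $\Omega_{jk}=0$ otherwise. The Bertrand first-order conditions say that marginal costs satisfy
\[
mc_t=M\big(a_t,P_t,D\psi_0(P_t)\big),\qquad
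M(a,p,U):=p+\{\Omega\circ(\Lambda(a)U)^\top\}^{-1}S(a),
\]
where $\circ$ is the entrywise product. The function $M$ is determined by the within-market data and the known matrix $\Omega$. Costs are linear in the shifters $W_t\in\R^J$:
\[
L_0\,mc_t=W_t+v_t .
\]
The invertible matrix $L_0$ is unknown, and the cost shock $v_t\in\R^J$ is unobserved.

Fix constants $s>2$, $K<\infty$ and $\eta>0$. The two specifications are as follows.
\begin{description}
\item[(O) Own-price.] Ownership is arbitrary and $\psi_j$ depends only on $p_j$. Let $\Uc$ be the set of diagonal matrices with entries in $[-K,-\eta]$.
\item[(G) General.] Firms sell one good each, so $\Omega=I_J$. Let $\Uc$ be the set of matrices with entries bounded by $K$ such that $U_{jj}+\sum_{k\ne j}|U_{kj}|\le-\eta$ for all $j$.
\end{description}

\subsection{Assumptions}

A \emph{box} is a product of compact nondegenerate intervals. The target is $\psi_0$ on a box $\Pc\subset\R^J$ of prices. Fix $\bar h\in\R$ and define the lower orthants
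\[
\Hc:=(-\infty,\bar h]^J,\qquad \Hc^+:=(-\infty,\bar h+2K+1]^J .
\]
For $\theta=(\psi,L)$, let
\[
c_\theta(h,p):=L\,M\big(h+\psi(p),p,D\psi(p)\big),\qquad
N_\theta:=L^{-1}D_pc_\theta,\qquad \Delta_\theta:=|\det D_pc_\theta| .
\]
Thus $c_\theta(h,p)$ is the cost, in units of $W$, that rationalizes $p$ when the demand shock is $h$. The matrix $N_\theta^{-1}$ is pass-through.

\begin{assumption}[Parameter space]\label{as:par}
The true value $\theta_0=(\psi_0,L_0)$ lies in the set $\Theta$ of pairs $(\psi,L)$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item each $\psi_j$ lies in the H\"older ball of order $s$ and radius $K$ on $\Pc$, $\int_\Pc\psi=0$, and $D\psi(p)\in\Uc$ for all $p\in\Pc$;
\item $\|L\|\le K$ and $\|L^{-1}\|\le K$;
\item $y^\top N_\theta(h,p)y\ge\eta|y|^2$ for all $y\in\R^J$, $h\in\Hc^+$ and $p\in\Pc$.
\end{enumerate}
\end{assumption}

The integral in (i) is a location normalization. Condition (iii) says that pass-through is positive definite. It makes $c_\theta(h,\cdot)$ bi-Lipschitz on $\Pc$. In (O) it holds for all low enough $\bar h$ if $\psi_j''\le(1-2\eta)(\psi_j')^2$, which is the usual condition of decreasing marginal revenue. The set $\Theta$ is compact under uniform convergence of $(\psi,D\psi,D^2\psi,L)$, which I call $C^2$ convergence.

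\begin{assumption}[Equilibrium]\label{as:eq}
If $h_t\in\Hc^+$ and $p\in\Pc$, then $P_t=p$ if and only if $c_{\theta_0}(h_t,p)=W_t+v_t$.
\end{assumption}

This holds when prices are the unique solution of the first-order conditions. Nothing is required of pricing in markets with $h_t\notin\Hc^+$.

\begin{assumption}[Shocks and instruments]\label{as:shock}
Markets are i.i.d., and $W_t$ is independent of $(h_t,v_t)$. Let $f_W$, $f$ and $f_h$ be the densities of $W_t$, $(h_t,v_t)$ and $h_t$.
\begin{enumerate}[label=(\roman*),nosep]
\item Both $f_W$ and $f$ have $\lceil s-2\rceil$ continuous derivatives. The function $f_W$ and these derivatives of it are bounded. The function $f$ and these derivatives of it are bounded by a multiple of $\bar f(h,v):=(1+|h|+|v|)^{-2J-2}$. Also $f>0$ on $\Hc^+\times\R^J$.
\item Either $f_W>0$ everywhere, or $f(h,\cdot)$ and $\nabla_hf(h,\cdot)$ are real analytic on $\R^J$ for each $h$.
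\item For each $x\ne0$, the function $h\mapsto\log f_h(h+x)-\log f_h(h)$ is unbounded on every lower orthant on which it is defined.
\end{enumerate}
\end{assumption}

Demand and cost shocks may be dependent. The second option in (ii) allows the support of the shifters to be arbitrarily small. Condition (iii) asks for thin tails. It holds, for example, if $-\log f_h$ is a strongly convex function plus a bounded one. Any nondegenerate normal law for $(h_t,v_t)$ meets every condition on $f$.

Throughout, $C$ denotes constants that may depend on $\Theta,S,\Omega,f$ and $f_W$, but not on $\theta_0$. All $O_p$ and $o_p$ statements are uniform over $\theta_0\in\Theta$. Probabilities are outer probabilities where needed.

\section{Identification}\label{sec:id}

\subsection{The Swap Restriction}

Let $m=\lfloor T/2\rfloor$. For $t\le m$, put $W_t^*:=W_{t+m}$. When $P_t\in\Pc$, a candidate $\theta$ implies the shocks
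\[
h_t^\theta:=a_t-\psi(P_t),\qquad v_t^\theta:=c_\theta(h_t^\theta,P_t)-W_t .
\]
Below, $B=H\times V\times I\times I^*$ ranges over boxes with $H\subset\Hc$, $V\subset\R^J$ and $I,I^*\subset\Pc$. Let $B^\circ:=H\times V\times I^*\times I$, and define
\begin{align*}
\chi_t(\theta,B)&:=1\big\{P_t\in I,\ h_t^\theta\in H,\ v_t^\theta\in V,\ W_t^*+v_t^\theta\in c_\theta(h_t^\theta,I^*)\big\},\\
G_\theta(B)&:=\E\big[\chi_t(\theta,B)-\chi_t(\theta,B^\circ)\big].
\end{align*}
The last condition in $\chi_t$ says that market $t$ would have prices in $I^*$ if it faced the shifters $W_t^*$.

\begin{theorem}[Identification without completeness]\label{th:id}
Suppose Assumptions \ref{as:par}--\ref{as:shock} hold, under (O) or (G). Then $\theta\in\Theta$ satisfies $G_\theta(B)=0$ for all $B$ if and only if $\theta=\theta_0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

\subsection{Stability}

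The next theorem strengthens uniqueness to a Lipschitz bound, and is the main analytic step. Let $F_\theta^{H,V,I^*}$ be the density on $\Pc$ of the signed measure $I\mapsto G_\theta(H\times V\times I\times I^*)$. Define
\[
\Qc_O(\theta):=\sup_B|G_\theta(B)|,\qquad
\Qc_G(\theta):=\sup_{H,V,I^*}\big\|F_\theta^{H,V,I^*}\big\|_{L^2(\Pc)} .
\]
The corresponding norms on parameters are
\[
\|\theta\|_O:=\|\psi\|_\infty+\|D\psi\|_\infty+\|L\|,\qquad
\|\theta\|_G:=\|\psi\|_{H^2(\Pc)}+\|L\|,
\]
where $H^2(\Pc)$ is the Sobolev space with two square-integrable derivatives.

\begin{theorem}[Well-posedness]\label{th:stab}
Suppose Assumptions \ref{as:par}--\ref{as:shock} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Under (O), $\|\theta-\theta_0\|_O\le C\Qc_O(\theta)$ for all $\theta\in\Theta$.
\item Under (G), if $J\ge2$ and $Z$ has finite support, then $\|\theta-\theta_0\|_G\le C\Qc_G(\theta)$ for all $\theta\in\Theta$.
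\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:stab}.\end{proof}

In (a), a distance between distribution functions controls the \emph{derivative} of the price function. In (b), the density contains a single determinant, while $D^2\psi$ has $J^2(J+1)/2$ distinct entries. Varying the demand shock turns that determinant into a system of differential equations. Lemma \ref{lem:M} shows that the system is elliptic at every $\theta\in\Theta$, so no rank condition has to be assumed.

\section{Estimation}\label{sec:est}

The within-market step supplies estimates $\hat a_t$ and a continuous estimate $\hat M$. The profiling step of \citet{Gri26} is one way to obtain them. Let $\mathcal A:=(-\infty,\bar h+3K+1]^J$. Let $\delta_T$ be the infimum of the numbers $\delta$ such that $|\hat M-M|\le\delta$ on $\mathcal A\times\Pc\times\Uc$ and $|\hat a_t-a_t|\le\delta$ in all but $\delta T$ markets.

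\begin{assumption}[Within-market step]\label{as:first}
$\delta_T=O_p(T^{-1/2})$.
\end{assumption}

This requires many consumers per market. For example, suppose $Z$ has finite support, $a_t$ is sub-Gaussian, and each market has at least $T^{1+\epsilon}$ consumers. With probability tending to one, all choice probabilities exceed $e^{-C\sqrt{\log T}}$. Type frequencies and empirical log odds then give $\delta_T=o_p(T^{-1/2})$ by Hoeffding's inequality.

Let $\hat\chi_t$ be $\chi_t$ computed from $\hat a_t$ and $\hat M$. Put
\[
\hat X_t(\theta,B):=\hat\chi_t(\theta,B)-\hat\chi_t(\theta,B^\circ),\qquad
\hat G_\theta(B):=\frac1m\sum_{t\le m}\hat X_t(\theta,B).
\]
For (G), divide each side of $\Pc$ into $1/b:=\lceil T^{1/(2s-4+J)}\rceil$ equal parts, and call the resulting boxes \emph{cells}. The two sample criteria are
\[
\hat\Qc_O(\theta):=\sup_B|\hat G_\theta(B)|,\qquad
\hat\Qc_G(\theta):=\sup_{H,V,I^*}\Big\{b^{-J}\sum_{\text{cells }I}\hat G_\theta(H\times V\times I\times I^*)^2\Big\}^{1/2}.
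\]
The estimator $\hat\theta=(\hat\psi,\hat L)$ minimizes the relevant criterion over $\Theta$ to within $1/T$. Under (O) it involves no bandwidth or sieve dimension.

For inference under (O), let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs. Let $\hat k_\alpha(\theta)$ be the $1-\alpha$ quantile, given the data, of $\sup_B|m^{-1}\sum_t\varepsilon_t\hat X_t(\theta,B)|$. The confidence set is
\[
\mathcal C_\alpha:=\{\theta\in\Theta:\hat\Qc_O(\theta)\le\hat k_\alpha(\theta)+T^{-1/2}\}.
\]
Its projections are simultaneous bands for all the functions $\psi_{0j}$ and $\psi_{0j}'$.

\section{Rates and Inference}\label{sec:rates}

\begin{theorem}[Parametric rate in the own-price model]\label{th:O}
Suppose (O) and Assumptions \ref{as:par}--\ref{as:shock} and \ref{as:first} hold. For any fixed $J\ge1$ and $s>2$,
\[
\|\hat\psi-\psi_0\|_\infty+\|D\hat\psi-D\psi_0\|_\infty+\|\hat L-L_0\|=O_p(T^{-1/2}).
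\]
For fixed $\alpha\in(0,1)$, also $\sup_{\theta\in\mathcal C_\alpha}\|\theta-\theta_0\|_O=O_p(T^{-1/2})$. If $\delta_T=o_p(T^{-1/2})$, then $\Prob(\theta_0\in\mathcal C_\alpha)\ge1-\alpha-o(1)$. If $a_t$ and $M$ are known exactly, then $\Prob(\theta_0\in\mathcal C_\alpha)\ge1-\alpha$ for every $T\ge2$.
\end{theorem}

\begin{corollary}[Counterfactuals]\label{cor:cf}
In the setting of Theorem \ref{th:O}, suppose $S$ and $\Lambda$ are estimated at rate $O_p(T^{-1/2})$ uniformly on compact sets. Consider a market with intercept $a$ and prices $p\in\Pc$.
\begin{enumerate}[label=(\alph*),nosep]
\item Plug-in elasticities and markups have error $O_p(T^{-1/2})$, uniformly over $p\in\Pc$ and over $a$ in a compact set.
\item Fix a change in ownership or marginal costs. Suppose that at $\theta_0$ the new first-order conditions have a solution in $\Pc$, and the new map from prices to costs is bi-Lipschitz on $\Pc$. Then a minimizer over $\Pc$ of the estimated cost residual estimates the new prices with error $O_p(T^{-1/2})$.
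\end{enumerate}
\end{corollary}

\begin{theorem}[Curvature with cross-price effects]\label{th:G}
Suppose (G) and Assumptions \ref{as:par}--\ref{as:shock} and \ref{as:first} hold. Let $J\ge2$, let $Z$ have finite support, and let $s\ge2+J/2$. Then
\[
\|\hat\psi-\psi_0\|_{H^2(\Pc)}+\|\hat L-L_0\|=O_p\big(T^{-(s-2)/(2s-4+J)}\big).
\]
\end{theorem}
\begin{proof}[Proofs]See Appendix \ref{app:sampling}.\end{proof}

When $s>2+J/2$, the rate in Theorem \ref{th:G} is also faster than $T^{-(s-1)/(2s+J)}$. That is the optimal rate for \emph{first} derivatives with randomized prices and normal shocks.

\section{Lower Bounds}\label{sec:lower}

Both lower bounds start from one design. Let $g_0=0$, $\Omega=L_0=I_J$ and $\psi^0(p)=\bar p-p$ on $\R^J$, where $\bar p$ is the center of $\Pc$. Let $h$, $v$ and $W$ be independent, with $v$ and $W$ standard normal. Let $f_h(h)$ be proportional to $e^{-|h|^2/2}\prod_j\beta(h_j)^2$. Here $\beta$ is smooth and nonnegative, equals one up to $\bar h+2K+1$, and vanishes beyond $\bar h+2K+2$. Take $\eta<1$, $K$ large, and $\bar h$ low enough that $\Theta$ under (G) contains all small normalized $C^s$ perturbations of $\psi^0$. This design satisfies Assumptions \ref{as:par}--\ref{as:shock}. In both results the econometrician observes $(a_t,P_t,W_t)$ exactly.

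\begin{proposition}[The curvature rate is minimax]\label{pr:minimax}
In this design, under (G), there is $c>0$ such that for all large $T$,
\[
\inf_{\tilde\psi}\ \sup_{\theta_0\in\Theta}\ \Prob\Big(\|D^2\tilde\psi-D^2\psi_0\|_{L^2(\Pc)}\ge cT^{-(s-2)/(2s-4+J)}\Big)\ge c ,
\]
where the infimum is over all estimators.
\end{proposition}

\begin{proposition}[The supply side is needed]\label{pr:npiv}
Let $\mathcal M$ be the set of laws under which $a_t=\psi(P_t)+h_t$, where $h_t$ is independent of $W_t$ and $\psi$ is an own-price function satisfying Assumption \ref{as:par}(i). For every $\gamma>0$ and $i\in\{0,1,2\}$,
\[
\liminf_{T\to\infty}\ \inf_{\tilde\psi}\ \sup_{\mathcal M}\ \Prob\big(\|D^i\tilde\psi-D^i\psi\|_{L^2(\Pc)}\ge T^{-\gamma}\big)\ge\tfrac12 .
\]
\end{proposition}
\begin{proof}[Proofs]See Appendix \ref{app:lower}.\end{proof}

The proof of Proposition \ref{pr:npiv} uses only the design above and laws that are asymptotically indistinguishable from it. The gain in Section \ref{sec:rates} therefore comes from using the supply model, and not from a more favorable distribution of the data.

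\section{Conclusion}\label{sec:concl}

The price side of the micro-data demand model is ill posed when instruments are used only through their exogeneity. Under the supply model studied here, elasticities and curvature can be estimated faster than in a pricing experiment. In the own-price case the rate is parametric for every fixed number of goods.

The assumptions are stronger than those needed for consistency. Conduct must be known, prices must be measured without error, and the shifters must be fully independent of the shocks. I do not cover multiproduct firms together with cross-price effects, or characteristics and demographics that vary across markets. The constants come from a compactness argument and may grow with $J$. Efficient weighting, limit distributions, computation and finite-sample performance remain to be studied.

\appendix

\section{Properties of the First-Order Conditions}\label{app:M}

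Write $M_U[Y]$ for the derivative of $M$ with respect to $U$ in direction $Y$, extended linearly to complex $Y$. In (ii) and (iii) below, derivatives of $M$ are evaluated at $(h+\psi(p),p,D\psi(p))$.

\begin{lemma}\label{lem:M}
\begin{enumerate}[label=(\roman*),nosep]
\item For any lower orthant $\mathcal A'$, $M$ and its derivatives of each order are bounded on $\mathcal A'\times\Pc\times\Uc$.
\item Under (O), there are a box $H_0\subset\Hc$ and $c>0$ such that $(N_\theta^{-1}\partial M/\partial U_{jj})_j\le-c$ for all $j$, all $\theta\in\Theta$ and all $(h,p)\in H_0\times\Pc$.
\item Under (G), let $J\ge2$ and let $Z$ have finite support. For all $\theta\in\Theta$, $p\in\Pc$ and nonzero $\zeta,y\in\Cx^J$, there is $h\in\Hc$ such that
\begin{equation}\label{eq:symbol}
\zeta^\top N_\theta(h,p)^{-1}M_U[y\zeta^\top]\ne0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $x=(e^{a_1},\dots,e^{a_J})$ and $R:=\diag(S)^{-1}\Lambda$. Let $\sigma_0$ be the outside-good probability. Since $\sigma_j=x_je^{g_{0j}}\sigma_0$,
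\[
R_{jk}=1\{j=k\}-\frac{\E[e^{g_{0j}}\sigma_0\sigma_k]}{\E[e^{g_{0j}}\sigma_0]} .
\]
As $a$ ranges over $\mathcal A'$, $x$ stays in a compact box with a corner at $0$. The matrix $R$ is smooth in $x$ on that box and equals $I_J$ at $x=0$. Its off-diagonal entries are nonpositive, and its row sums are bounded away from zero.

Under (O), $M=p+(\Omega\circ R)^{-1}(1/U_{11},\dots,1/U_{JJ})^\top$, and $\Omega\circ R$ is uniformly diagonally dominant. Under (G), $M_j=p_j+1/(RU)_{jj}$, and $(RU)_{jj}\le-\eta R_{jj}$. In both cases $M$ is a smooth function of $(x,p,U)$ on a compact set. Since $\partial_{a_k}=x_k\partial_{x_k}$, the claim follows.

(ii) As $x\to0$, $\partial M/\partial U_{jj}\to-e_j/U_{jj}^2$ uniformly, where $e_j$ is the $j$th unit vector. By (i) and Assumption \ref{as:par}(iii), $N_\theta^{-1}$ is bounded and its diagonal entries exceed a positive constant. Any box $H_0$ with sufficiently negative coordinates therefore works.

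(iii) Fix $p$, $U=D\psi(p)$ and $D^2\psi(p)$. The matrix $U$ is diagonally dominant, hence invertible. Differentiating $M_j$ gives
\begin{align*}
(N_\theta)_{jl}&=1\{j=l\}-(RU)_{jj}^{-2}\Big\{\sum_{k,k'}(\partial_{a_{k'}}R_{jk})U_{kj}U_{k'l}+\sum_kR_{jk}\partial_j\partial_l\psi_k\Big\},\\
M_U[y\zeta^\top]_j&=-(RU)_{jj}^{-2}(Ry)_j\zeta_j .
\end{align*}
Let $\gamma_1,\dots,\gamma_n$ be the distinct values of $e^{g_0(Z)}$, with probabilities $\pi_i>0$. Put $\tau_i:=1+\gamma_i^\top x$, so that $S_j=x_j\sum_i\pi_i\gamma_{ij}/\tau_i$. The left side of \eqref{eq:symbol} is then a rational function of $x$. The values of $x$ that come from $h\in\Hc$ contain an open subset of $\R^J$. It is thus enough to show that this rational function is not identically zero on $\Cx^J$.

Put $w:=\gamma_1\circ x$ and $q:=U^\top w$. Let $x$ approach a point of the hyperplane $\tau_1=0$ at which the other $\tau_i$ and all the $q_j$ are nonzero. Near that point $\tau_1S_j/x_j$ is holomorphic and nonzero. Since $R_{jk}=x_k\partial_{x_k}\log S_j$,
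\[
R_{jk}=-w_k/\tau_1+O(1),\qquad \partial_{a_{k'}}R_{jk}=w_kw_{k'}/\tau_1^2+O(1/|\tau_1|).
\]
Hence $(RU)_{jj}=-q_j/\tau_1+O(1)$ and
\[
N_\theta\to\diag(q)^{-1}(I_J-\one\one^\top)\diag(q),\qquad
\tau_1^{-1}M_U[y\zeta^\top]_j\to(w^\top y)\,\zeta_j/q_j^2 .
\]
The inverse of $I_J-\one\one^\top$ is $I_J-\one\one^\top/(J-1)$. So the left side of \eqref{eq:symbol}, divided by $\tau_1$, converges to
\[
(w^\top y)\Big\{\sum_j\frac{\zeta_j^2}{q_j^2}-\frac1{J-1}\Big(\sum_j\frac{\zeta_j}{q_j}\Big)^2\Big\}.
\]
Suppose $\zeta$ has two nonzero coordinates $j$ and $k$. The expression in braces then has a nonzero coefficient on $1/(q_jq_k)$. As $U$ is invertible, the limit is a nonzero homogeneous rational function of $w$. It is therefore nonzero at generic points of the hyperplane $\tau_1=0$, which is $\one^\top w=-1$. This proves the claim for such $\zeta$.

If only $\zeta_j$ is nonzero, the left side of \eqref{eq:symbol} is $-\zeta_j^2(N_\theta^{-1})_{jj}(RU)_{jj}^{-2}(Ry)_j$. For $h\in\Hc$, only the last factor can vanish. That factor has a pole along $\tau_1=0$, so it is not identically zero.
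\end{proof}

By (i) and Assumption \ref{as:par}, $c_\theta$ is bounded on $\Hc^+\times\Pc$. It is Lipschitz there in $(h,p)$, and in $\theta$ for the norm $\|\cdot\|_O$. The determinant $\Delta_\theta$ is bounded above and away from zero. All these bounds are uniform over $\Theta$.

\section{Identification Proofs}\label{app:id}

For $\theta,\theta_0\in\Theta$, put $\varphi:=\psi-\psi_0$ and $d(h,p):=c_{\theta_0}(h+\varphi(p),p)-c_\theta(h,p)$. Suppressing the arguments $(h,v)$, define
\[
\rho(p):=f\big(h+\varphi(p),v+d(h,p)\big)\frac{\Delta_{\theta_0}(h+\varphi(p),p)}{\Delta_\theta(h,p)},\qquad
\omega(p):=f_W\big(c_\theta(h,p)-v\big).
\]

\begin{lemma}\label{lem:dens}
On $(-\infty,\bar h+1]^J\times\R^J\times\Pc$, the vector $(h_t^\theta,v_t^\theta,P_t)$ has density $\rho\,\omega\,\Delta_\theta\le C\bar f$. Moreover,
\begin{equation}\label{eq:G}
G_\theta(B)=\int_B\{\rho(p)-\rho(p^*)\}\,\omega(p)\omega(p^*)\,\Delta_\theta(h,p)\Delta_\theta(h,p^*)\,dh\,dv\,dp\,dp^* .
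\end{equation}
\end{lemma}

\begin{proof}
By Assumption \ref{as:eq} and independence, $(h_t,v_t,P_t)$ has density
\[
f(h,v)\,f_W\big(c_{\theta_0}(h,p)-v\big)\,\Delta_{\theta_0}(h,p)
\]
on $\Hc^+\times\R^J\times\Pc$. Now $h_t=h_t^\theta+\varphi(P_t)$ and $v_t=v_t^\theta+d(h_t^\theta,P_t)$. This triangular map has unit Jacobian. It sends the stated region into $\Hc^+\times\R^J\times\Pc$ because $|\varphi_j|\le2K$. This gives the density, and the bound follows because $\varphi$ and $d$ are bounded. Given market $t$, the event $W_t^*+v\in c_\theta(h,I^*)$ has probability $\int_{I^*}\omega(p^*)\Delta_\theta(h,p^*)\,dp^*$. Subtracting the resulting expressions for $B$ and $B^\circ$ gives \eqref{eq:G}.
\end{proof}

The following observation is used twice. The set $\{f_W>0\}$ contains a ball, and $c_\theta$ is uniformly Lipschitz in $p$. So there is $r_0>0$ such that, whenever $|p-p^*|\le r_0$ and $h\in\Hc$, the product $\omega(p)\omega(p^*)$ is positive on a nonempty open set of $v$. Call such pairs $(p,p^*)$ \emph{close}. Under the first option of Assumption \ref{as:shock}(ii), this set is all of $\R^J$. Under the second, an identity between analytic functions of $v$ extends from it to $\R^J$.

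\begin{proof}[Proof of Theorem \ref{th:id}]
At $\theta=\theta_0$ we have $\rho(p)=f(h,v)$, so $G_{\theta_0}=0$.

Conversely, suppose $G_\theta=0$. The integrand in \eqref{eq:G} is continuous, so it vanishes. By the observation, $\rho(p)=\rho(p^*)$ for all close pairs and all $(h,v)\in\Hc\times\R^J$. Integrate over $v$ and use the bounds on the determinants. It follows that
\[
\log f_h(h+\varphi(p))-\log f_h(h+\varphi(p^*))
\]
is bounded on $\Hc$. Assumption \ref{as:shock}(iii) gives $\varphi(p)=\varphi(p^*)$. So $\varphi$ is constant, and it is zero by the normalization.

Now $d=(L_0-L)L_0^{-1}c_{\theta_0}$ and the ratio of determinants in $\rho$ is constant. Thus $f(h,\cdot)$ is invariant under translation by $d(h,p)-d(h,p^*)$. A positive integrable function has no nonzero period, so this vector is zero. The differences $c_{\theta_0}(h,p)-c_{\theta_0}(h,p^*)$ over close pairs span $\R^J$, because $D_pc_{\theta_0}$ is invertible. Hence $L=L_0$.
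\end{proof}

\section{Proof of the Stability Theorem}\label{app:stab}

The proof follows the compactness method for elliptic estimates associated with \citet{Pee61}. Part (b) also uses the following result of \citet{Smi70}.

\medskip\noindent\textbf{Smith's inequality.} \emph{Let $\Lc$ be a finite system of homogeneous second-order differential operators with constant coefficients, acting on $\R^J$-valued functions. Suppose its symbol $\Lc(\zeta)$ is injective on $\Cx^J$ for every nonzero $\zeta\in\Cx^J$. Then on any bounded Lipschitz domain, $\|u\|_{H^2}\le C(\|\Lc u\|_{L^2}+\|u\|_{L^2})$.}
\medskip

Suppose instead that the coefficients are continuous on $\Pc$ and the condition holds at each point. Freeze the coefficients on the pieces of a fine partition of unity and absorb the errors. This gives
\begin{equation}\label{eq:smith}
\|u\|_{H^2(\Pc)}\le C\big(\|\Lc u\|_{L^2(\Pc)}+\|u\|_{H^1(\Pc)}\big).
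\end{equation}

\paragraph{Step 1: localization.}
Write $\Qc$ and $\|\cdot\|$ for the criterion and norm of the relevant specification. If the theorem fails, there are candidates $\theta_n$ and true values $\theta_{0n}$ in $\Theta$ such that
\[
\epsilon_n:=\|\theta_n-\theta_{0n}\|>0,\qquad \Qc_n/\epsilon_n\to0 .
\]
A subscript $n$ indicates evaluation at this pair. Along a subsequence, both parameters converge in $C^2$. Formula \eqref{eq:G} is continuous under that convergence, and $\Qc_O\le C\Qc_G$. So \eqref{eq:G} vanishes for all $B$ at the limiting pair. By the proof of Theorem \ref{th:id}, the two limits coincide. Call the common limit $\theta_0$, and write $\omega_0$ and $\Delta_0$ for the functions at that limit. Put $u_n:=\varphi_n/\epsilon_n$ and $\dot L_n:=(L_n-L_{0n})/\epsilon_n$. We may assume $\dot L_n\to\dot L$.

\paragraph{Step 2: expansion.}
Let $r_n:=(\rho_n-f)\Delta_{\theta_n}$. Then \eqref{eq:G} becomes
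\begin{equation}\label{eq:Gr}
G_n(B)=\int_B\omega_n(p)\omega_n(p^*)\big\{r_n(p)\Delta_{\theta_n}(h,p^*)-r_n(p^*)\Delta_{\theta_n}(h,p)\big\}.
\end{equation}
We can write $\Delta_\theta(h,p)=\mathcal D(h+\psi,p,D\psi,D^2\psi,L)$ for a smooth function $\mathcal D$. With $a=h+\psi_n(p)$,
\begin{align*}
r_n&=f(h+\varphi_n,v+d_n)\,\mathcal D(a,p,D\psi_{0n},D^2\psi_{0n},L_{0n})-f(h,v)\,\mathcal D(a,p,D\psi_n,D^2\psi_n,L_n),\\
d_n&=L_{0n}M(a,p,D\psi_{0n})-L_nM(a,p,D\psi_n).
\end{align*}
Apply the mean value theorem, changing the distinct second derivatives one at a time. This yields
\begin{equation}\label{eq:r}
r_n/\epsilon_n=A_n(h,v,p)\cdot(u_n,Du_n,\dot L_n)-f(h,v)\,E_n(h,p)\cdot D^2u_n .
\end{equation}
The coefficients $A_n$ and $E_n$ converge uniformly on boxes to continuous limits $A$ and $E$. By Jacobi's formula for the derivative of a determinant, at the second-derivative array with entries $y_k\zeta_j\zeta_l$,
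\begin{equation}\label{eq:E}
E\cdot(y\otimes\zeta\otimes\zeta)=\Delta_0\,\zeta^\top N_{\theta_0}^{-1}M_U[y\zeta^\top].
\end{equation}
For $u\in H^2(\Pc)$, the limiting expression is
\[
A\cdot(u,Du,\dot L)-fE\cdot D^2u=\Delta_0\,\dot\rho,\qquad
\dot\rho(p):=\nabla_hf\cdot u(p)+\nabla_vf\cdot\dot d(h,p)+f\,\lambda(h,p).
\]
Here $\dot d=-L_0M_U[Du]-\dot LM$, and $-\lambda$ is the derivative of $\log\mathcal D$ in its last three arguments in the direction $(Du,D^2u,\dot L)$. For almost every $p$, $\lambda(\cdot,p)$ is continuous and bounded on $\Hc$, by Lemma \ref{lem:M}(i).

\paragraph{Step 3: the linearized equation has only the zero solution.}
Suppose $u\in H^2(\Pc)$, $\int_\Pc u=0$, and
\begin{equation}\label{eq:lin}
\int_B\{\dot\rho(p)-\dot\rho(p^*)\}\,\omega_0(p)\omega_0(p^*)\,\Delta_0(h,p)\Delta_0(h,p^*)=0\quad\text{for all }B .
\end{equation}
The integrand vanishes almost everywhere and is continuous in $(h,v)$. By the observation in Appendix \ref{app:id}, for almost every close pair we have $\dot\rho(p)=\dot\rho(p^*)$ on $\Hc\times\R^J$. Integrating over $v$ gives
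\[
\nabla\log f_h(h)\cdot\{u(p)-u(p^*)\}=\lambda(h,p^*)-\lambda(h,p).
\]
So the derivative of $\log f_h$ in the direction $x=u(p)-u(p^*)$ is bounded on $\Hc$. Then $\log f_h(h+x)-\log f_h(h)$ is bounded on a lower orthant, and Assumption \ref{as:shock}(iii) gives $x=0$. Thus $u$ is constant, and so $u=0$.

Now $\lambda$ is constant, and the identity reduces to
\[
\nabla_vf(h,v)\cdot\dot LL_0^{-1}\{c_{\theta_0}(h,p)-c_{\theta_0}(h,p^*)\}=0\quad\text{for all }v .
\]
A positive integrable function cannot be constant in a fixed direction. As in the proof of Theorem \ref{th:id}, this gives $\dot L=0$.

\paragraph{Step 4: proof of (a).}
Under (O), $\psi_k''$ enters only column $k$ of $N_\theta$, and it enters affinely. Hence $E_n\cdot D^2u_n=\sum_kE_{nk}u_{nk}''(p_k)$, where $E_{nk}$ involves neither $\psi_{nk}''$ nor $\psi_{0nk}''$. It follows that $\omega_n(p)E_{nk}(h,p)$ is Lipschitz in $p_k$, uniformly in $n$. Each second-derivative term in \eqref{eq:Gr} can therefore be integrated by parts in its own variable.

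Choose $w_0$ with $f_W(w_0)>0$. Choose a box $V_0$ whose interior contains $c_{\theta_0}(h,p)-w_0$ for all $(h,p)\in\Hc\times\Pc$. Then
\begin{equation}\label{eq:nu}
\nu(h,p):=\int_{V_0\times\Pc}\omega_0(p)\omega_0(p^*)f(h,v)\Delta_0(h,p^*)\,dv\,dp^*
\end{equation}
is continuous and strictly positive.

Fix $j$. Take $B=H_0\times V_0\times I\times\Pc$ with $I=\{p\in\Pc:x\le p_j\le y\}$. In $G_n(B)/\epsilon_n$, every term except the one containing $u_{nj}''(p_j)$ is $O(y-x)$. This is immediate for the terms without second derivatives, since $\|(u_n,\dot L_n)\|_O=1$. For the others, integrate by parts in their own variable, which is not $p_j$.

The remaining term is $-\int_x^y\beta_n(p_j)u_{nj}''(p_j)\,dp_j$. The functions $\beta_n$ are uniformly Lipschitz and converge uniformly to $\int\nu E_j\,dh\,dp_{-j}$, where $h$ runs over $H_0$. By \eqref{eq:E} and Lemma \ref{lem:M}(ii), this limit is bounded away from zero. Integrating by parts, the term equals $-\beta_n(x)\{u_{nj}'(y)-u_{nj}'(x)\}+O(y-x)$. Thus, for large $n$ and all $x<y$,
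\[
|u_{nj}'(y)-u_{nj}'(x)|\le C(y-x)+C\Qc_n/\epsilon_n .
\]
By the Arzel\`a--Ascoli argument, $(u_n,Du_n)\to(u,Du)$ uniformly along a subsequence, with $Du$ Lipschitz. In particular $\|(u,\dot L)\|_O=1$.

If functions $\alpha_n$ are uniformly Lipschitz on an interval and converge uniformly to $\alpha$, then integration by parts gives $\int\alpha_nu_{nk}''\to\int\alpha u_k''$. We can therefore pass to the limit in \eqref{eq:Gr} and \eqref{eq:r}, and $(u,\dot L)$ satisfies \eqref{eq:lin}. Step 3 gives $(u,\dot L)=0$, a contradiction.

\paragraph{Step 5: proof of (b).}
Along a subsequence, $u_n$ converges to some $u$ weakly in $H^2$ and strongly in $H^1$. The coefficients in \eqref{eq:Gr} and \eqref{eq:r} converge uniformly on boxes, so $(u,\dot L)$ satisfies \eqref{eq:lin}. By Step 3, $u=0$ and $\dot L=0$.

Take $V_0$ and $\nu$ as in \eqref{eq:nu}. For a box $H\subset\Hc$, define
\[
\Lc^Hu(p):=\Big\{\int_H\nu(h,p)E(h,p)\,dh\Big\}\cdot D^2u(p).
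\]
Then $F_n^{H,V_0,\Pc}/\epsilon_n=-\Lc^Hu_n+o(1)$ in $L^2(\Pc)$. Indeed, the lower-order terms tend to zero, and the coefficients can be replaced by their limits. The term containing $D^2u_n(p^*)$ is then a Hilbert--Schmidt operator applied to a weakly null sequence, so it also tends to zero. Since $\Qc_n/\epsilon_n\to0$, we obtain $\|\Lc^Hu_n\|_{L^2}\to0$ for every $H$.

Fix $p\in\Pc$ and unit vectors $\zeta,y\in\Cx^J$. By \eqref{eq:E} and Lemma \ref{lem:M}(iii), there is a small box $H$ for which the symbol of $\Lc^H$ at $(p,\zeta)$ does not annihilate $y$. This remains true in a neighborhood of $(p,\zeta,y)$. By compactness, finitely many boxes give a system $\Lc$ that satisfies the condition for \eqref{eq:smith}. Hence $\|u_n\|_{H^2}\to0$. Together with $\dot L_n\to0$, this contradicts $\|(u_n,\dot L_n)\|_G=1$. \qed

\section{Proofs of the Rate Theorems}\label{app:sampling}

One covering lemma handles both uniformity in $\theta$ and the error from the within-market step. Let $d_*=1$ under (O) and $d_*=J$ under (G).

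\begin{lemma}\label{lem:cover}
For small $\delta>0$ there is a finite family $\mathcal N_\delta$ of pairs $(\theta,B)$, with $\log|\mathcal N_\delta|\le C\delta^{-d_*/(s-1)}$. There are also indicators $\iota_t(\theta,B)$, depending only on $(a_t,P_t,W_t,W_t^*)$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Every $(\tilde\theta,\tilde B)$ has a representative $(\theta,B)\in\mathcal N_\delta$ with $|\chi_t(\tilde\theta,\tilde B)-\chi_t(\theta,B)|\le\iota_t(\theta,B)$. The same bound holds with $\hat\chi_t(\tilde\theta,\tilde B)$ in place of $\chi_t(\tilde\theta,\tilde B)$ if $|\hat a_t-a_t|\le\delta$ and $\sup|\hat M-M|\le\delta$.
\item $\E\iota_t\le C\delta$.
\item Suppose $\delta\le b$ and one of the two price boxes is a cell. That cell can be left unchanged in the representative, with the other components not depending on it. Then $\E\iota_t\le C\delta b^{J-1}$ and $\E\chi_t\le Cb^J$. As the cell varies, at most $C$ of the values of $\chi_t$ and $\iota_t$ are nonzero. The same is true of $\hat\chi_t$ if $\sup|\hat M-M|\le\delta$.
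\end{enumerate}
\end{lemma}

\begin{proof}
Take a $\delta$-net of $\Theta$ for the norm $\|\cdot\|_O$. Its log-cardinality is at most $C\delta^{-d_*/(s-1)}$ by the entropy bound for H\"older balls \citep[Theorem 2.7.1]{VW96}. Clip the endpoints of $H\times V$ to $[-1/\delta,1/\delta]$. Move all endpoints by at most $\delta$ to a grid, keeping the boxes admissible and leaving cells fixed. This adds $O(\log(1/\delta))$ to the log-cardinality.

Let $r=C_0\delta$ with $C_0$ a large constant. Write $(h,v)=(h_t^\theta,v_t^\theta)$ and $z=W_t^*+v$. Set $\iota_t=1$ when both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $P_t\in\Pc$, $\max_jh_j\le\bar h+1$, $P_t$ is within $r$ of $I$, and $z$ is within $r$ of $c_\theta(h,I^*)$.
\item Either $(h,v,P_t)$ is within $r$ of the boundary of $H\times V\times I$, or $z$ is within $r$ of $c_\theta(h,\partial I^*)$, or $|(h,v)|\ge1/\delta-r$.
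\end{enumerate}

For (i), compare $\chi_t(\theta,B)$ with the perturbed indicator. If either equals one, the Lipschitz bounds show that the perturbed shocks and cost map are within $C\delta$ of the unperturbed ones. In particular (a) holds. Suppose (b) fails. Then the two indicators agree on their first three conditions.

For the fourth, put $c:=c_\theta(h,\cdot)$. After mapping $I^*$ affinely onto the perturbed box, the perturbed condition reads $z\in\tilde c(I^*)$, where $\tilde c$ is continuous and $|\tilde c-c|<r$. The point $z$ is at distance more than $r$ from $c(\partial I^*)$. If $z\in c(I^*)$, the Brouwer degree of $c$ at $z$ is $\pm1$. So is that of $\tilde c$, and hence $z\in\tilde c(I^*)$. If $z\notin c(I^*)$, its nearest point in $c(I^*)$ lies in $c(\partial I^*)$, because $c$ is open on the interior. Hence $z\notin\tilde c(I^*)$. This proves (i).

By Lemma \ref{lem:dens}, $(h,v,P_t)$ has density at most $C\bar f$. Coordinate slabs of width $r$ and the region $|(h,v)|\ge1/\delta-r$ have $\bar f$-measure $O(\delta)$. Given market $t$, $z$ has a bounded density. If $I^*$ has diameter at most $\ell$, with $\ell\ge\delta$, then the $r$-neighborhoods of $c(I^*)$ and $c(\partial I^*)$ have volumes $O(\ell^J)$ and $O(\delta\ell^{J-1})$. The same holds for $I$ and $\partial I$. These facts give the expectations in (ii) and (iii). Finally, $c$ is bi-Lipschitz and $r\le C_0b$. So a point is within $r$ of only boundedly many cells, or images of cells.
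\end{proof}

\begin{proof}[Proof of Theorem \ref{th:O}]
\emph{Rate.} The functions $\chi_t\pm\iota_t$ are brackets of $L^2$ width $C\sqrt\delta$. The class $\{\chi_t(\theta,B)\}$ therefore has $L^2$ bracketing entropy at most $C\epsilon^{-2/(s-1)}$ at width $\epsilon$. Its square root is integrable at zero because $s>2$. The bracketing maximal inequality \citep[Theorem 2.14.2]{VW96} gives
\[
\E\sup_{\theta,B}\Big|\frac1m\sum_t\chi_t(\theta,B)-\E\chi_t(\theta,B)\Big|\le CT^{-1/2}.
\]

Let $\xi_T(\theta):=\sup_Bm^{-1}\sum_t|\hat\chi_t(\theta,B)-\chi_t(\theta,B)|$. On the event $\delta_T<\delta$, Lemma \ref{lem:cover}, Bernstein's inequality and a union bound give
\begin{equation}\label{eq:xi}
\sup_\theta\xi_T(\theta)\le3\delta+2\max_{\mathcal N_\delta}\frac1m\sum_t\iota_t\le C\delta+O_p\big(\log|\mathcal N_\delta|/m\big).
\end{equation}
Take $\delta=C_1T^{-1/2}$ for a constant $C_1$. The last term is then $o_p(T^{-1/2})$, since $s>2$. Letting $C_1$ be large shows that $\sup_\theta\xi_T=O_p(T^{-1/2})$. If $\delta_T=o_p(T^{-1/2})$, letting $C_1$ be small shows that $\sup_\theta\xi_T=o_p(T^{-1/2})$.

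Thus $\sup_\theta|\hat\Qc_O-\Qc_O|=O_p(T^{-1/2})$. Since $\Qc_O(\theta_0)=0$, we get $\Qc_O(\hat\theta)=O_p(T^{-1/2})$. Theorem \ref{th:stab}(a) gives the rate.

\emph{Width.} Let $X_t$ and $k_\alpha$ be the versions of $\hat X_t$ and $\hat k_\alpha$ that use the true $a_t$ and $M$. Fix $\theta$ and the data. Since $c_\theta(h,\cdot)$ is injective, $\chi_t(\theta,B)$ is either zero for all $B$ or indicates that a fixed point of $\R^{4J}$ lies in $B$. Boxes form a VC class, so the sign-randomized supremum has conditional mean at most $CT^{-1/2}$. By Markov's inequality, $k_\alpha(\theta)\le C\alpha^{-1}T^{-1/2}$. Also $|\hat k_\alpha-k_\alpha|\le2\xi_T$. Hence $\sup_{\mathcal C_\alpha}\Qc_O=O_p(T^{-1/2})$, and Theorem \ref{th:stab}(a) applies again.

\emph{Coverage.} By Assumption \ref{as:eq},
\[
\chi_t(\theta_0,B)=1\{h_t\in H,\ v_t\in V,\ W_t+v_t\in c_{\theta_0}(h_t,I),\ W_t^*+v_t\in c_{\theta_0}(h_t,I^*)\}.
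\]
Exchanging $W_t$ and $W_t^*$ preserves the law of $(h_t,v_t,W_t,W_t^*)$ and changes the sign of the process $X_t(\theta_0,\cdot)$. These processes are independent over $t\le m$, so their joint law is invariant under sign changes. The randomization test therefore has level $\alpha$ \citep[Theorem 15.2.1]{LR05}:
\[
\Prob\Big(\sup_B\Big|\frac1m\sum_tX_t(\theta_0,B)\Big|>k_\alpha(\theta_0)\Big)\le\alpha .
\]
Outside this event, $\theta_0\in\mathcal C_\alpha$ whenever $4\xi_T(\theta_0)\le T^{-1/2}$. Both coverage claims follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cf}]
The elasticity $p_k\Lambda_{jk}(a)\psi_k'(p_k)/S_j(a)$ and the markup $p-M(a,p,D\psi(p))$ are locally Lipschitz in $(S,\Lambda,D\psi)$. This gives (a).

For (b), let $\tilde M$ be $M$ under the new ownership, and let $z$ be the change in costs. The cost residual at a trial price $\tilde p$ is
\[
\tilde M\big(a-\psi(p)+\psi(\tilde p),\tilde p,D\psi(\tilde p)\big)-M(a,p,D\psi(p))-z .
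\]
Its estimate has error $O_p(T^{-1/2})$ uniformly over $\tilde p\in\Pc$. The true residual has a zero in $\Pc$, so it is $O_p(T^{-1/2})$ at the estimated minimizer. The bi-Lipschitz property completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:G}]
For an array $x$ indexed by cells, write $|x|_b:=(b^{-J}\sum_Ix_I^2)^{1/2}$. Let $\bar\Qc$ be $\hat\Qc_G$ with $G_\theta$ in place of $\hat G_\theta$. Note that $b^{-J/2}T^{-1/2}\asymp b^{s-2}$. Take $\delta=C_1b^{s-1}$. Since $J\ge2$, we have $T^{-1/2}\le Cb^{s-1}$. So $\delta_T<\delta$ with probability as close to one as desired when $C_1$ is large. Also $\log|\mathcal N_\delta|\le Cb^{-J}$.

Fix representatives of $\theta$, $H$, $V$ and one price box, and let the other price box run over the cells $I$. Let $Y_{tI}$ denote either $\chi_t$ or $\iota_t$. By Lemma \ref{lem:cover}(iii), $\sum_IY_{tI}\le C$ and $\E Y_{tI}\le Cb^J$. For any unit vector $(\alpha_I)$, the variable $b^{-J/2}\sum_I\alpha_IY_{tI}$ is then bounded by $Cb^{-J/2}$ and has second moment at most $C$.

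The unit sphere has a $1/2$-net of log-cardinality $O(b^{-J})$. Apply Bernstein's inequality and a union bound over this net and over $\mathcal N_\delta$. Uniformly over the representatives,
\[
\Big|\frac1m\sum_t(Y_t-\E Y_t)\Big|_b=O_p\big(b^{-J/2}T^{-1/2}+b^{-3J/2}T^{-1}\big)=O_p(b^{s-2}),
\]
where the last step uses $s-2\ge J/2$. Moreover, $|\E\iota_t|_b\le C\delta/b=O(b^{s-2})$. A fraction $O_p(T^{-1/2})$ of markets have $|\hat a_t-a_t|>\delta$. Each affects at most $C$ cells, so together they contribute $O_p(b^{-J/2}T^{-1/2})$. By Lemma \ref{lem:cover}(i), $\sup_\theta|\hat\Qc_G-\bar\Qc|=O_p(b^{s-2})$. As $\bar\Qc(\theta_0)=0$, it follows that $\bar\Qc(\hat\theta)=O_p(b^{s-2})$.

It remains to pass from cell averages to functions. By \eqref{eq:G}, Lemma \ref{lem:M}(i) and Assumption \ref{as:shock}(i), all the functions $F=F_\theta^{H,V,I^*}$ lie in one H\"older ball of order $s-2$. Let $k=\lceil s-2\rceil$, and cover $\Pc$, with bounded overlap, by cubic blocks of $k^J$ cells. On each block, $F$ is within $Cb^{s-2}$ of a polynomial of degree less than $k$. Such a polynomial is determined by its averages over the cells of the block. Equivalence of norms in finite dimensions and scaling give
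\[
\Qc_G(\theta)\le C\{\bar\Qc(\theta)+b^{s-2}\}.
\]
Theorem \ref{th:stab}(b) now gives $\|\hat\theta-\theta_0\|_G=O_p(b^{s-2})$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In the design of Section \ref{sec:lower}, the markup at $\psi^0$ is $\mu_j=1/(1-S_j)$, and
\[
N_{jj}=\frac1{1-S_j},\qquad N_{jl}=-\frac{S_jS_l}{(1-S_j)^2}\quad(l\ne j).
\]
Thus $N_{jj}-\sum_{l\ne j}|N_{jl}|\ge1$. It follows that $c(h,\cdot)$ does not contract distances in the maximum norm. It is therefore a diffeomorphism of $\R^J$, and $\Delta\ge1$. Consider a perturbation of $\psi^0$ that is supported in $\Pc$ and small in $C^2$. By Lemma \ref{lem:M}(i), for $h$ in the support of $f_h$ it changes $c(h,\cdot)$ by a map with Lipschitz constant below $1/2$ in that norm. So the first-order conditions still have a unique solution.

\begin{proof}[Proof of Proposition \ref{pr:minimax}]
Let $\phi\ne0$ be a smooth function with integral zero, supported in the interior of $\Pc$. Let $\phi_I$ be its rescaling to the cell $I$. For $\tau\in\{0,1\}^{\text{cells}}$ and a small constant $\epsilon$, put
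\[
\psi^\tau:=\psi^0+\epsilon b^s\sum_I\tau_I\phi_I\,e_1 .
\]
Each $(\psi^\tau,I_J)$ lies in $\Theta$. The density of $(a_t,P_t,W_t)$ is
\[
f\big(a-\psi(p),M(a,p,D\psi(p))-w\big)\,\Delta_\theta(a-\psi(p),p)\,f_W(w).
\]
Move one $\tau_I$ from $0$ to $1$. The density changes only for $p\in I$. There, the derivative of its square root along the path is at most $C\epsilon b^{s-2}(\sqrt f+|\nabla\sqrt f|)$, evaluated at the implied shocks. This function is square integrable in $(h,v)$. So the squared Hellinger distance between neighboring laws is at most $C\epsilon^2b^{2(s-2)+J}\le C\epsilon^2/T$.

By Assouad's lemma \citep[Theorem 2.12]{Tsy09}, every estimator of $\tau$ has worst-case expected Hamming error at least $cb^{-J}$. Since that error is at most $b^{-J}$, it exceeds $cb^{-J}/2$ with probability at least $c/2$. Finally, $\|D^2\psi^\tau-D^2\psi^{\tau'}\|_{L^2}^2$ is proportional to $b^{2(s-2)+J}$ times the Hamming distance. Projecting an estimator onto the nearest $D^2\psi^\tau$ gives the claim.
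\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:npiv}]
At $\psi^0$, the density of $(h_t,P_t)$ given $W_t=w$ is
\[
\Phi(h,p\mid w)=f_h(h)\,f_v\big(c(h,p)-w\big)\,\Delta(h,p),
\]
where $f_v$ is standard normal. We have $\mu_j\le1+e^{a_j}$ and $a_j=h_j+\bar p_j-c_j-\mu_j$. Hence $\mu_j\le2+|h_j+\bar p_j-c_j|$. Each price derivative of $\mu_j$ is bounded by a multiple of $\mu_j$, and $\Delta\ge1$. So $|\partial_{p_1}^n\Phi|$ is at most $\Phi$ times a polynomial in $|h|$, $|c-w|$ and $|w|$. Consequently,
\[
C_n:=\int|\partial_{p_1}^n\Phi|\,f_W\,dh\,dp\,dw<\infty\quad\text{for every }n .
\]

Let $\psi^k(p):=\psi^0(p)+\epsilon k^{-s}\sin\{k(p_1-\bar p_1)\}e_1$. For small $\epsilon$ and all $k\ge1$, this is an own-price function satisfying Assumption \ref{as:par}(i). Under the baseline law, $h^k:=a_t-\psi^k(P_t)$ has conditional density
\[
\pi_k(x\mid w)=\int\Phi\big(x+\epsilon k^{-s}\sin\{k(p_1-\bar p_1)\}e_1,\,p\mid w\big)\,dp .
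\]
Expand $\Phi(x+\epsilon k^{-s}\sin(\vartheta)e_1,p\mid w)$ in a Fourier series in $\vartheta$, and set $\vartheta=k(p_1-\bar p_1)$. The constant term integrates over $p$ to
\[
\bar\pi_k(x):=\frac1{2\pi}\int_0^{2\pi}f_h\big(x+\epsilon k^{-s}\sin(\vartheta)e_1\big)\,d\vartheta ,
\]
a density that does not depend on $w$. Integrate each other term by parts $n\ge2$ times in $p_1$. This gives
\[
\int|\pi_k(x\mid w)-\bar\pi_k(x)|\,f_W(w)\,dx\,dw\le C_n\sum_{l\ne0}|lk|^{-n}=O(k^{-n}).
\]

Define a second law as follows. Keep the law of $W_t$. Draw $h^k$ from $\bar\pi_k$, independently of $W_t$. Draw $P_t$ from its baseline conditional law given $(h^k,W_t)$, defined arbitrarily where $\pi_k=0$. Set $a_t=\psi^k(P_t)+h^k$. This law belongs to $\mathcal M$ and is within $O(k^{-n})$ of the baseline in total variation.

Take $k=T^{\gamma/(2s)}$ and $n>2s/\gamma$. The total variation distance between the two samples of size $T$ then tends to zero. On the other hand, $\|D^i\psi^k-D^i\psi^0\|_{L^2(\Pc)}\ge ck^{-s}=cT^{-\gamma/2}$, which exceeds $2T^{-\gamma}$ for large $T$. No estimator can be within $T^{-\gamma}$ of both, and the result follows.
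\end{proof}

\end{document}
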